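# A Conditional Lower Bound for Sum-of-Ratios Optimization with a Unary Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the capacitated sum-of-ratios problem and the nested logit assortment problem, with one product group and any fixed rational dissimilarity factor strictly between 0 and 1. We show that neither can be solved in time polynomial in the capacity and the input length, unless CNF formulas with $n$ variables and up to $n^{\log n}$ clauses can be decided in time $2^{o(n)}$. The same construction limits approximation schemes, under a hypothesis on finding cliques. For dissimilarity factor $1/2$, it gives an unconditional lower bound for linear programs.

Keywords: Sum-of-Ratios, Nested Logit, Unary Capacity, and Lower Bounds.

## 1. Motivation and Introduction

Rusmevichientong, Shen, and Shmoys [16] reduce capacitated assortment planning under the nested logit model to a sum-of-ratios problem, and give a PTAS for a fixed number of product groups. Their guarantee has since been improved to an FPTAS [4, 14], most generally by Segev [18]. Exact polynomial-time algorithms are known when there is no capacity constraint [3] and when all products have the same cost [5, 8].

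The known hardness results for this problem [8, 16] come from knapsack-type problems and need a capacity with many digits. Shelf space, however, is often a modest number of slots. In that case dynamic programming solves the knapsack problem exactly, however many digits the profits have, and the same is true under the multinomial logit (MNL) model. It is natural to ask whether the approximation error in [16] can likewise be removed when the capacity is written in unary.

We show that it cannot, even for one group with a fixed rational dissimilarity factor in $(0,1)$, unless CNF satisfiability has a subexponential algorithm. Under a hypothesis on finding cliques, even a subpolynomial dependence on $1/\epsilon$ is impossible. To our knowledge, these are the first superpolynomial lower bounds for the problem of [16] with a unary capacity.

Our reduction encodes a search over $2^n$ assignments in an instance with capacity and size $2^{O(n/\log\log n)}$. It uses widely separated scales, as in Carstensen's work on parametric optimization [1], and multiplies numbers by evaluation and interpolation, following Toom [19]. The closest construction that we know is Frijio's disproof [7] of the $\tau$-conjecture for Newton polygons [12]. It also computes a square from an array of polynomial evaluations, and we use a similar array. Frijio compresses the resulting consistency conditions through cancellations between signed terms, which are not available in an optimization problem. Our main ingredient is a way to enforce many such conditions with the same digits of one capacity constraint.

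## 2. Problem Formulation

There are $N$ products in a single group. Product $\ell$ has a positive integer cost $c_\ell$, a preference weight $v_\ell>0$, and a marginal profit $\pi_\ell>0$. Put $u_\ell=\pi_\ell v_\ell$. For any quantity $x$ indexed by products, $x(S)$ denotes its sum over $S$. Logarithms are to base 2.

Fix a rational number $\alpha\in(0,1)$, so that $1-\alpha$ is the dissimilarity factor. A customer who is offered $S$ buys $\ell\in S$ with probability
$$P_\ell(S)=\frac{v_\ell}{v(S)}\cdot\frac{v(S)^{1-\alpha}}{1+v(S)^{1-\alpha}}=\frac{v_\ell}{v(S)^\alpha+v(S)},$$
and $P_\ell(S)=0$ for $\ell\notin S$. Given an integer capacity $C$, the two problems of [16] become
$$\text{(SOR)}\quad\max_{c(S)\le C}\ \frac{u(S)}{v(S)^\alpha},\qquad\qquad\text{(ASSORTMENT)}\quad\max_{c(S)\le C}\ \frac{u(S)}{v(S)^\alpha+v(S)},$$
where the empty set has value zero. The numbers $u_\ell$ and $v_\ell$ are rationals written in binary. For SOR, they can be scaled to integers without changing approximation ratios. The *size* $M$ of an instance is $C$ plus its binary encoding length.

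The *sales polytope* is the convex hull of the vectors $(P_\ell(S))_\ell$ with $c(S)\le C$. A *formulation* of a polytope is a system of linear equations and inequalities whose solution set maps linearly onto it.

In the limiting case $\alpha=0$, we obtain the knapsack problem and the MNL problem. Both are solvable in time $M^{O(1)}$, the latter by Megiddo's method [13]. The sales polytope is then a projective image of the knapsack polytope, so it has a formulation with $O(NC)$ inequalities.

For $0<\alpha<1$, both objectives are quasi-convex functions of $(u(S),v(S))$. It therefore suffices to examine the vertices of the polygons $\operatorname{conv}\{(u(S),v(S)):c(S)=x\}$ for $1\le x\le C$. Splitting the products into halves expresses each polygon as the convex hull of at most $C+1$ Minkowski sums. This standard recursion [9, 15] takes time $M^{O(\log N)}$. Thus we should not expect NP-hardness with a unary capacity, and we use two other assumptions.

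**Hypothesis S.** Satisfiability of CNF formulas with $n$ variables and at most $n^{\log n}$ clauses, of unrestricted width, cannot be decided in time $2^{o(n)}$.

**Hypothesis K.** There is $\gamma>0$ such that, for infinitely many $k$, no $O(n^{\gamma k})$-time algorithm detects a $k$-clique in an $n$-vertex graph.

Both follow from the Exponential Time Hypothesis [2, 10], which we do not assume. Indeed, [7] cites a preprint, which we have not examined, announcing a subexponential algorithm for 3-SAT. We know of no argument by which such an algorithm would refute either hypothesis above. Our reductions themselves are unconditional.

## 3. Connection to Quadratic Minimization

Suppose that we are given costs $c_\ell$, a capacity $C\ge2$, and two integers $a_\ell,b_\ell$ for each product. Define
$$Q(S)=a(S)-b(S)^2,\qquad \Gamma=1+\sum_\ell\left(|a_\ell|+|b_\ell|\right).$$
We call these data a *square system* if $Q(S)\ge0$ whenever $c(S)=C$. A set is *perfect* if $c(S)=C$ and $Q(S)=0$. The curvature of $v(S)^\alpha$ allows both of our problems to detect perfect sets.

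**Lemma 3.1** (Gap Preservation). *Given a square system, we can construct in polynomial time a one-group instance of either SOR or ASSORTMENT with the same costs and capacity, and a number $\epsilon\in(0,1)$ with $\log(1/\epsilon)=O(\log(C\Gamma))$, such that the following holds. If a perfect set exists, then every $(1-\epsilon)$-approximate solution is perfect.*

*Proof.* Write the objective as $u(S)/\Phi(v(S))$, where $\Phi(V)=V^\alpha+\kappa V$ and $\kappa\in\{0,1\}$. Let
$$\phi_0=1+\kappa,\qquad\phi_1=\alpha+\kappa,\qquad\phi_2=\frac{\alpha(1-\alpha)}2,\qquad\zeta=\frac{\phi_2}{100\,C\,\Gamma^3},\qquad\epsilon=\frac{\phi_2\zeta^2}{3\phi_0},$$
and set
$$v_\ell=\frac{c_\ell}{C}+\zeta b_\ell,\qquad u_\ell=\phi_0\frac{c_\ell}{C}+\phi_1\zeta b_\ell-\phi_2\zeta^2a_\ell.$$
These numbers are positive because $\zeta\Gamma\le1/(100C)$. Consider a nonempty feasible $S$, and write $U=u(S)$ and $V=v(S)$.

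If $c(S)=C$, then $V=1+\zeta b(S)\in[0.99,1.01]$. Since $|\Phi'''|\le32\phi_2$ on $[1/2,\infty)$, Taylor's theorem at 1 gives
$$\left|\Phi(V)-U-\phi_2\zeta^2Q(S)\right|\le6\phi_2\zeta^3\Gamma^3\le\tfrac14\phi_2\zeta^2.$$

If $c(S)<C$, then $1/(2C)\le V\le1-1/(2C)$ and $U\le\phi_0V+\zeta\Gamma$. Convexity gives $V^{\alpha-1}\ge1+(1-\alpha)(1-V)$, and hence
$$\Phi(V)-U\ge V^\alpha-V-\zeta\Gamma\ge(1-\alpha)V(1-V)-\zeta\Gamma\ge\frac{\phi_2}{2C}-\zeta\Gamma\ge\phi_2\zeta^2.$$

In both cases $\Phi(V)\le1.01\phi_0$, and in the first case $\Phi(V)\ge0.99\phi_0$. A perfect set therefore has value at least $1-\epsilon$. Since $Q$ is integer-valued, every other feasible set has value below $1-2\epsilon<(1-\epsilon)^2$. ∎

## 4. A Lower Bound for SOR with One Group

We now state our lower bounds.

**Theorem 4.1** (Lower Bounds). *Fix a rational $\alpha\in(0,1)$, and consider either SOR or ASSORTMENT with one group.*

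*(a) An exact algorithm with running time $M^{O(1)}$ would decide CNF formulas with $n$ variables and at most $n^{\log n}$ clauses in time $2^{O(n/\log\log n)}$. Under Hypothesis S, no exact algorithm runs in time $M^{o(\log\log\log M)}$.*

*(b) Under Hypothesis K, for every $\beta\ge1$ there is $\delta>0$ such that no scheme finds $(1-\epsilon)$-approximate solutions in time $O(M^\beta\epsilon^{-\delta})$.*

*(c) If $\alpha=1/2$, then, without any hypothesis, there are ASSORTMENT instances of arbitrarily large size $M$ for which every formulation of the sales polytope has $M^{\Omega(\log\log\log M)}$ inequalities.*

We do not claim that the exponent $\log\log\log M$ is tight. The proof, given in Section 4.1, rests on Lemmas 4.2–4.5, which turn a constraint satisfaction problem into a small square system.

That problem has $m$ constraints, each given by a table and involving at most $r\ge1$ variables. Its other parameters are integers satisfying
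$$D\ge1,\qquad p\ge(r+D)3^D\text{ with }p\text{ even},\qquad q=p^{2^{D-1}},\qquad w\ge(m+q^3)^q.\tag{1}$$
There are $T=Dq$ variables, each with $w^{q/2}$ possible values. Thus there are $w^{Dq^2/2}$ assignments. Our instance will have size $w^{O(q^2)}$, a saving of a factor of order $D$ in the exponent.

Write $[x]=\{0,\dots,x-1\}$. We identify the values of a variable with the set $\mathcal P$ of polynomials of degree less than $q/2$ with coefficients in $[w]$. Each $h\in\mathcal P$ is determined by $h(w)$, and $h(j)\in[w^2]$ for all $j\in[q]$. For any two polynomials $h,h'$ of degree less than $q/2$, Lagrange interpolation gives
$$h(w)h'(w)=\sum_{j\in[q]}\lambda_j\,h(j)h'(j),\qquad\lambda_j=(-1)^{q-1-j}\binom wj\binom{w-j-1}{q-1-j}.\tag{2}$$
The $\lambda_j$ are integers with $|\lambda_j|\le w^q$.

Each product will hold copies of some variables and of some evaluations. To compare these copies, we use blocks of digits of the capacity constraint, called *counters*. The saving comes from using each counter $D$ times, in the pattern supplied by the next lemma. Let $p_d=p^{2^{d-1}}$ for $1\le d\le D$.

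**Lemma 4.2** (Placement). *There are permutations $\sigma_1,\dots,\sigma_D$ of $[q]^2$ with the following property. If $d'<d$ and $\sigma_d(i,j)=\sigma_{d'}(i',j')$, then $j'\bmod p_{d'}$ is determined by $d$, $d'$, and $i\bmod p_d$.*

*Proof.* Let $\sigma_1$ be the identity. For $d\ge2$, write $i$ and $j$ in base $p_{d-1}$, and exchange the second lowest digit of $i$ with the lowest digit of $j$. Call the result $(i^*,j^*)$. This operation permutes $[q]^2$, because $q$ is a power of $p_d=p_{d-1}^2$. Set $\sigma_d(i,j)=\sigma_{d-1}(i^*,j^*)$.

The residue $i\bmod p_d$ determines both $j^*\bmod p_{d-1}$ and $i^*\bmod p_{d-1}$. The former proves the claim for $d'=d-1$. The latter proves it for $d'<d-1$ by induction. ∎

Number the variables as $t=(d-1)q+i+1$, where $1\le d\le D$ and $i\in[q]$. We call $d$ the *level* and $i$ the *index* of $t$. For $j\in[q]$, the *cell* $(t,j)$ has level $d$, *first counter* $(1,\sigma_d(i,j))$, and *second counter* $(2,\sigma_d(j,i))$. There are $2q^2$ counters, and each belongs to exactly one cell of every level.

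Introduce a *variable node* $t$ for each variable and an *evaluation node* $(t,j)$ for each cell. Whenever $(t',j')$ has a higher level than $(t,j)$, we impose two rules.

- **(R1)** If the two cells have the same first counter, then node $t'$ *requires* the nodes $(s,j)$ for all $s<t$.
- **(R2)** If they have the same second counter, then node $(t',j')$ *requires* node $t$.

The *closure* of a set of nodes is its smallest superset that contains every node required by one of its members. To bound closures, we define two kinds of *blocks* for each level $d$ and each $x\in[p_d]$. The block $\mathcal V(d,x)$ consists of the variable nodes of level $d$ whose index is congruent to $x$ modulo $p_d$. The block $\mathcal E(d,x)$ consists of the evaluation nodes $(t,j)$ of level $d$ with $j\equiv x\pmod{p_d}$.

**Lemma 4.3** (Small Closures). *The closure of a block of level $d$ is contained in a union of at most $3^d$ blocks.*

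*Proof.* Consider $\mathcal V(d,x)$ and a level $d'<d$. By Lemma 4.2, all cells $(t,j)$ of level $d'$ that share a first counter with a cell of one of its variables have the same residue $j\bmod p_{d'}$. Since $p_{d''}$ divides $p_{d'}$ for $d''\le d'$, the nodes required through these cells lie in one block of each level $d''\le d'$. Hence the nodes directly required by $\mathcal V(d,x)$ lie in at most $k$ blocks of level $d-k$, for each $1\le k<d$.

For $\mathcal E(d,x)$, apply Lemma 4.2 with the two coordinates exchanged. The directly required nodes lie in one block of each lower level.

A block of level 1 is its own closure. For $d\ge2$, induction bounds the number of blocks by
$$1+\sum_{k=1}^{d-1}k\,3^{d-k}\le1+\tfrac34\cdot3^d\le3^d.\qquad∎$$

The construction below makes $b(S)$ list the values of the variables at decreasing scales, and makes $a(S)$ equal to its square when all copies agree. A product that uses a counter at a higher level disturbs the comparisons made there at lower levels. The rules give that product the data needed to cancel the effect on $Q$.

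**ENCODE**

**Input:** A constraint satisfaction problem with parameters as in (1).

**Description:**

*Products.* Create $K=m+Dq^2$ *menus*, each with a set of nodes.

- For each constraint, a *constraint menu* has the closure of the variables in that constraint.
- For each cell $(t,j)$, an *anchor menu* has the closure of $\{t\}\cup\{(s,j):s\le t\}$.

A menu contains one product for each assignment of values in $\mathcal P$ to its variable nodes and values in $[w^2]$ to its evaluation nodes. In a constraint menu, keep only the assignments that satisfy the constraint. Menus are only a device for listing products, and all products belong to the same group.

A menu and its products *carry* the nodes of that menu. Let $\rho_t$ and $\nu_{tj}$ be the numbers of menus carrying $t$ and $(t,j)$. Both lie between 1 and $K$. Denote the values assigned by product $\ell$ by $h_t^\ell$ and $e_{tj}^\ell$, and set them to zero for nodes that $\ell$ does not carry. Let $f_{tj}^\ell=h_t^\ell(j)$ if $\ell$ is in the anchor menu of $(t,j)$, and $f_{tj}^\ell=0$ otherwise.

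*Counters.* Through each cell $(t,j)$, product $\ell$ adds
$$y_{tj}^\ell=h_t^\ell(j)-\rho_tf_{tj}^\ell\qquad\text{and}\qquad z_{tj}^\ell=e_{tj}^\ell-\nu_{tj}f_{tj}^\ell$$
to the first and second counter of that cell, respectively. Let $\bar y_{tj}^\ell$ and $\bar z_{tj}^\ell$ be the total amounts that $\ell$ adds to these two counters through cells of higher levels. Call a set $S$ *balanced* if:

- **(B1)** $|S|=K$, exactly one product of $S$ lies in each anchor menu, exactly $\rho_t$ carry each node $t$, and exactly $\nu_{tj}$ carry each node $(t,j)$;
- **(B2)** the products of $S$ add a total of zero to every counter.

Choose costs and a capacity, as in Lemma 4.4 below, so that $c(S)=C$ exactly when $S$ is balanced.

*Coefficients.* For $1\le t\le T$ and $s<t$, define
$$A_{tt}^\ell=\rho_t\,h_t^\ell(w)^2,\qquad A_{st}^\ell=\rho_s\sum_{j\in[q]}\lambda_j\,e_{sj}^\ell\left(\rho_tf_{tj}^\ell-\bar y_{tj}^\ell\right),$$
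$$F_t^\ell=\sum_{j\in[q]}\left((e_{tj}^\ell)^2-\nu_{tj}(f_{tj}^\ell)^2+2h_t^\ell(j)\,\bar z_{tj}^\ell\right).$$
Let $\eta=w^{-4q}$, $\theta_t=\eta^{3^t}$, and $\Lambda=\eta^{-3^T-1}$. Define the integers
$$b_\ell=\Lambda\sum_t\theta_t\,h_t^\ell(w),\qquad a_\ell=\Lambda^2\sum_t\Big(2\sum_{s<t}\theta_s\theta_tA_{st}^\ell+\theta_t^2A_{tt}^\ell+\eta\,\theta_t^2F_t^\ell\Big).$$

**Output:** The numbers $a_\ell$, $b_\ell$, $c_\ell$, and $C$.

**Lemma 4.4** (Size). *There are positive integer costs and a capacity $2\le C\le w^{16q^2}$ such that $c(S)=C$ if and only if $S$ is balanced. There are at most $w^{3q^2}$ products, all output numbers have $O(q\,3^T\log w)$ bits, and ENCODE runs in time $w^{O(q^2)}$. The implied constants are absolute.*

*Proof.* By (1), we have $q\ge6$, $D<q$, and $(K+1)^q\le w$. The nodes of a block admit at most $w^{2q^2/p}$ assignments. Each menu is the closure of a subset of at most $r+D$ blocks. By Lemma 4.3, it lies in at most $(r+D)3^D\le p$ blocks. Hence $N\le Kw^{2q^2}\le w^{3q^2}$.

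Write the conditions in (B1) and (B2), other than $|S|=K$, as $\sum_{\ell\in S}g_{k\ell}=g_k$ for $k=1,2,\dots$. Put $R_k=K+1$ for each of the at most $3Dq^2$ conditions from (B1). Put $R_k=w^6$ for each of the $2q^2$ conditions from (B2). Since $|y_{tj}^\ell|,|z_{tj}^\ell|\le w^3$, we have $|g_{k\ell}|<R_k$ and $0\le g_k<R_k$. Moreover,
$$\Big|\sum_{\ell\in S}g_{k\ell}-g_k\Big|<R_k\quad\text{whenever }|S|=K.\tag{3}$$
Let $R=\prod_kR_k\le w^{15q^2}$, and set
$$c_\ell=(K+2)R+\sum_kg_{k\ell}R_1\cdots R_{k-1},\qquad C=K(K+2)R+\sum_kg_kR_1\cdots R_{k-1}.$$
Each displayed sum has absolute value less than $R$. Thus $c_\ell>0$ and $2\le C\le(K+1)^2R\le w^{16q^2}$.

A balanced set clearly has cost $C$. If $|S|=K+x$ with $x\ne0$, then
$$|c(S)-C|>|x|(K+2)R-(K+|x|+1)R\ge0.$$
If $|S|=K$ and $k$ is the first violated condition, then (3) shows that $c(S)-C$ is not divisible by $R_1\cdots R_k$. So only balanced sets have cost $C$.

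The bounds on bit lengths and time follow from the defining formulas and $3^T\le w^{q^2}$. ∎

**Lemma 4.5** (Perfect Sets). *The output of ENCODE is a square system. Its perfect sets correspond bijectively to the satisfying assignments $(h_1,\dots,h_T)$. The set corresponding to an assignment contains, from each menu, the product whose values on the nodes it carries are $h_t$ and $h_t(j)$.*

We postpone the proof to Section 4.2, and first derive the theorem.

### 4.1 Proof of the Main Result (Theorem 4.1)

By Lemmas 3.1, 4.4, and 4.5, a constraint satisfaction problem obeying (1) can be turned, in time $w^{O(q^2)}$, into an instance and a tolerance with
$$M\le w^{O(q^2)},\qquad\log(1/\epsilon)=O(q\,3^T\log w).\tag{4}$$
The constants depend only on $\alpha$. We decide satisfiability by finding a $(1-\epsilon)$-approximate solution and checking whether it is perfect.

**Part (a).** Consider a CNF formula with $n$ variables and $m\le n^{\log n}$ clauses, where $n$ is large and no clause repeats a variable. Let $r=\lceil\log^3n\rceil$.

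We first shorten the clauses by Schuler's branching rule [17]. While a clause has more than $r$ literals, select $r$ of them. In one branch, replace the clause by the disjunction of these literals. In the other, set them all to false and simplify. The formula is satisfiable if and only if one of the two branches is. A path takes the first branch at most $m$ times and the second at most $n/r$ times. Hence there are at most
$$(m+n+1)^{n/r}=2^{O(n/\log n)}$$
leaves, each a formula with at most $m$ clauses of width at most $r$.

Choose
$$D=\left\lceil\tfrac12\log\log n\right\rceil,\qquad p=2(r+D)3^D,\qquad q=p^{2^{D-1}},\qquad w=2^{\lceil2n/(Dq^2)\rceil}.\tag{5}$$
Then $\log q=O(\sqrt{\log n}\,\log\log n)$. Thus $q=n^{o(1)}$ and $\log w=n^{1-o(1)}$, so (1) holds.

Each of the $Dq$ variables can hold $(q/2)\log w$ bits, so together they can hold all $n$ Boolean variables. A clause of a leaf formula becomes a constraint on at most $r$ of them. By (4), each leaf gives an instance of size $M\le2^{O(n/\log\log n)}$, which proves the first assertion. This bound also gives $\log M\cdot\log\log\log M=O(n)$. An algorithm with running time $M^{o(\log\log\log M)}$ would therefore decide all leaves in total time $2^{o(n)}$.

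**Part (b).** Let $\gamma$ be as in Hypothesis K, and let $D$ be a constant to be chosen. Take $r=2$, $p=2(D+2)3^D$, $q=p^{2^{D-1}}$, and $\delta=1/(q\,3^T)$.

Fix $k\ge T$, and consider a graph on $n$ vertices. Distribute the $k$ positions of a prospective clique among the $T$ variables, with at most $2k/T$ positions each. With $w=\lceil n^{4k/(Tq)}\rceil$, each variable can encode the vertices in its positions. For each pair of variables, require that their values encode distinct and pairwise adjacent vertices. There are at most $T^2$ constraints, so (1) holds for large $n$.

By (4), we have $\epsilon^{-\delta}=w^{O(1)}$. A scheme with running time $O(M^\beta\epsilon^{-\delta})$ would therefore detect a $k$-clique in time $w^{O(\beta q^2)}=n^{O(\beta k/D)}$. Choose $D$, depending only on $\alpha$, $\beta$, and $\gamma$, so that the exponent is below $\gamma k$. Since this holds for all $k\ge T$, it contradicts Hypothesis K.

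**Part (c).** Use the parameters (5) with $r=2$, and distribute $n$ Boolean variables $x_1,\dots,x_n$ as in part (a). Apply ENCODE with one always-true constraint for each pair of the $T$ variables. In place of the weights of Lemma 3.1, let $\zeta=1/(100C\Gamma)$ and
$$v_\ell=\frac{c_\ell}{C}+2\zeta b_\ell+\zeta^2a_\ell,\qquad\psi_\ell=\frac{c_\ell}{C}+\zeta b_\ell,\qquad\pi_\ell=1+\frac{\psi_\ell}{v_\ell}.$$
These numbers are positive. The size $M$ tends to infinity with $n$ and is at most $2^{O(n/\log\log n)}$.

For a nonempty feasible $S$ with $\chi=c(S)/C$,
$$v(S)-\psi(S)^2=\chi(1-\chi)+2\zeta(1-\chi)b(S)+\zeta^2Q(S).$$
If $\chi<1$, this is at least $1/(2C)-2\zeta\Gamma-2\zeta^2\Gamma^2>0$. If $\chi=1$, it equals $\zeta^2Q(S)$. Consequently,
$$\sum_\ell\pi_\ell P_\ell(S)=\frac{v(S)+\psi(S)}{v(S)+\sqrt{v(S)}}\le1,$$
with equality exactly for perfect sets. The perfect sets therefore span a face of the sales polytope.

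Suppose that the sales polytope has a formulation with $J$ inequalities. Restrict to this face, divide coordinate $\ell$ by $v_\ell$, pass to the cone generated by the result, and require the coordinates to sum to $K$. Only the passage to the cone adds an inequality. We obtain a formulation, with $J+1$ inequalities, of the convex hull of the incidence vectors of the perfect sets.

By Lemma 4.5, all $x\in\{0,1\}^n$ arise from perfect sets. Each product $x_ix_j$ is a linear function of the incidence vector: choose a menu carrying both bits, and sum over its products in which both equal 1. We thus have a formulation of $\operatorname{conv}\{xx^{\mathsf T}:x\in\{0,1\}^n\}$. Kaibel and Weltge [11], sharpening [6], prove that every formulation of this polytope has at least $1.5^n$ inequalities. Hence $J\ge1.5^n-1\ge M^{\Omega(\log\log\log M)}$. ∎

### 4.2 Proof of Lemma 4.5

We begin with the purpose of the two rules. If $y_{t'j'}^\ell\ne0$, then $\ell$ carries $t'$. If $z_{t'j'}^\ell\ne0$, then $\ell$ carries $(t',j')$. Every menu is its own closure, so (R1), (R2), and the definition of the anchor menus give
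$$f_{tj}^\ell\ne0\ \text{ or }\ \bar y_{tj}^\ell\ne0\quad\Longrightarrow\quad\ell\text{ carries }(s,j)\text{ for all }s<t,\tag{6}$$
$$\bar z_{tj}^\ell\ne0\quad\Longrightarrow\quad\ell\text{ carries }t.\tag{7}$$

Let $c(S)=C$, so that $S$ is balanced, and put $H_t=\sum_{\ell\in S}h_t^\ell$. Expanding $b(S)^2$ gives
$$\frac{Q(S)}{\Lambda^2}=\sum_{t=1}^T\Big[\sum_{s<t}2\eta^{3^s+3^t}\big(A_{st}(S)-H_s(w)H_t(w)\big)+\eta^{2\cdot3^t}\big(A_{tt}(S)-H_t(w)^2\big)+\eta^{2\cdot3^t+1}F_t(S)\Big].\tag{8}$$
The exponents of $\eta$ strictly increase in the order written, and the coefficients are integers. From $|S|=K$ and $K,D,q\le w$, we obtain
$$0\le H_t(w)\le w^q,\qquad 0\le A_{tt}(S)\le w^{2q},\qquad|A_{st}(S)|\le w^{q+9},\qquad|F_t(S)|\le w^9.$$
As $q\ge6$, every coefficient has absolute value at most $4w^{3q}\le\eta^{-1}-1$. Therefore the first nonzero coefficient in (8), if there is one, determines the sign of $Q(S)$.

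Call variable $t$ *settled* if all products of $S$ carrying $t$ assign it the same polynomial $h_t$ and, for each $j$, all products of $S$ carrying $(t,j)$ assign it $h_t(j)$. Suppose that variables $1,\dots,t-1$ are settled. We examine the terms of (8) that belong to $t$.

By (B1), we have $y_{sj}(S)=z_{sj}(S)=0$ for all $s<t$ and all $j$. In particular, cells of lower levels contribute a total of zero to each counter of $(t,j)$. Condition (B2) now gives
$$H_t(j)=\rho_tf_{tj}(S)-\bar y_{tj}(S),\qquad\bar z_{tj}(S)=\nu_{tj}f_{tj}(S)-e_{tj}(S).\tag{9}$$

*The cross terms vanish.* Let $s<t$. By (6), any $\ell\in S$ with $\rho_tf_{tj}^\ell-\bar y_{tj}^\ell\ne0$ carries $(s,j)$, and so has $e_{sj}^\ell=h_s(j)$. Using (9), (2), and $H_s=\rho_sh_s$, we find
$$A_{st}(S)=\rho_s\sum_j\lambda_jh_s(j)H_t(j)=H_s(w)H_t(w).$$

*The next term compares the copies of the variable.* Exactly $\rho_t$ products of $S$ carry $t$. Hence
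$$A_{tt}(S)-H_t(w)^2=\sum_{\{\ell,\ell'\}}\big(h_t^\ell(w)-h_t^{\ell'}(w)\big)^2,$$
where the sum is over unordered pairs of these products. It is positive unless they all assign the same polynomial $h_t$.

*The last term compares the evaluations.* Suppose that they do all assign $h_t$. Exactly one product of $S$ lies in the anchor menu of $(t,j)$, and it has $f_{tj}^\ell=h_t(j)$. By (7), we may also replace $h_t^\ell(j)$ by $h_t(j)$ in the last summand of $F_t^\ell$. Using (9) and (B1), we obtain
$$F_t(S)=\sum_j\Big(\sum_{\ell\in S}(e_{tj}^\ell)^2-2h_t(j)e_{tj}(S)+\nu_{tj}h_t(j)^2\Big)=\sum_j\ \sum_{\substack{\ell\in S\\ \ell\text{ carries }(t,j)}}\big(e_{tj}^\ell-h_t(j)\big)^2.$$
This is zero if $t$ is settled, and positive otherwise.

Now apply these three observations for $t=1,2,\dots,T$ in turn. If some variable is unsettled, then the first nonzero coefficient in (8) belongs to the first such variable and is positive. If all variables are settled, every coefficient is zero. Thus $Q(S)\ge0$, with equality exactly when all variables are settled.

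In that case, every product of $S$ agrees with a single assignment $(h_1,\dots,h_T)$ and its evaluations. Each menu contains at most one such product. Since $|S|=K$, the set $S$ contains one from every menu, so the assignment satisfies every constraint.

Conversely, a satisfying assignment selects one product from each menu. The resulting set satisfies (B1). It also has $y_{tj}(S)=z_{tj}(S)=0$ for every cell, which gives (B2). All its variables are settled, so it is perfect. ∎
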